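# Worst-Case Limits of Loosely Consistent Emphatic Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Loosely Consistent Emphatic TD (LC-ETD; He et al., 2023) learns from off-policy data with an expected update whose fixed point is that of On-policy TD($\lambda$). We determine how accurately this point can be learned from $T$ transitions in the worst case. We consider finite MDPs of any size, with no realizability assumption and no bound on the mixing time. Features, rewards and importance-sampling ratios are bounded by a large enough constant. The policies differ by at most $\kappa$ in KL divergence at each state, and the on-policy matrix is $\sigma$-coercive. The Poisson equation of the on-policy update has bounded solutions, with span at most $H$ at the fixed point.

On this class, LC-ETD has *constant* worst-case error, for all of its admissible parameters and every nonincreasing step-size sequence. A clipped version of its average followon trace reduces the error to $(1+o(1))\kappa H/(\sigma\log T)$ at linear cost per step. No estimator improves on this, even in the leading constant. Bounding the stationary density ratio by $2$ gains at most a factor of $2$ asymptotically.

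## 1 INTRODUCTION

Off-policy policy evaluation asks for the value function of a target policy, given experience from a different behavior policy. With linear features, a natural goal is the *on-policy fixed point*, the solution that TD($\lambda$) would reach if it could follow the target policy (Tsitsiklis and Van Roy, 1997).

One route to this point is to learn the ratio of the two stationary distributions (Hallak and Mannor, 2017; Liu et al., 2018), which requires a model that can represent the ratio. Another is to weight updates by products of importance-sampling (IS) ratios (Precup et al., 2001). Building on Emphatic TD (Sutton et al., 2016; Hallak et al., 2016), He et al. (2023) proposed averaging such products. Their Average Emphatic TD (AETD) and its generalization LC-ETD are *loosely consistent*: the limiting expected update converges to the on-policy fixed point. They left the behavior of the actual iterates open and pointed to the remaining variance as an obstacle.

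Existing finite-sample results address different questions. Restarted and truncated traces (Guan et al., 2022; Zhang and Whiteson, 2022) target emphatic fixed points. The closest work is by Hu and Wager (2023), who estimate the long-run reward under partial observability. If the chains contract total variation by $e^{-1/t_0}$ per step and the ratios are at most $\rho_{\max}$, they obtain the minimax error rate $T^{-1/(2+t_0\log\rho_{\max})}$. This guarantee disappears as $t_0$ grows. Exponential lower bounds are also known for finite horizons, with concentrability polynomial in the horizon (Jia et al., 2024) or with history-dependent logging (Jajoo, 2026; Luo et al., 2026).

The bias of a uniform average is controlled by the span of a Poisson solution, even when mixing is slow. We therefore study AETD's problem under a span bound, a standard complexity measure in average-reward learning (Bartlett and Tewari, 2009). On the class defined in Section 2, we prove three results.

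1. The worst-case error of LC-ETD does not tend to zero under any nonincreasing step sizes (Theorem 3.1).
2. A clipped variant of AETD has error at most $\kappa H/(\sigma\log T)+O(\log^{-3/2}T)$, for every $\lambda$ (Theorem 3.3).
3. This is the minimax risk among all estimators, including the leading constant (Theorem 3.4). The rate remains logarithmic with a bounded density ratio and a rapidly mixing behavior chain (Theorem 3.6).

To our knowledge, this is the first minimax characterization of off-policy learning of the on-policy TD($\lambda$) fixed point under general linear features.

## 2 BACKGROUND

A *problem* consists of a finite MDP with discount $\gamma\in[0,1)$, an initial distribution, a target policy $\pi$, a behavior policy $\mu$, and a feature map $\boldsymbol\phi$. We allow the reward and the next state to be drawn jointly at random. The data are $T$ consecutive transitions under $\mu$.

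Write $\boldsymbol\phi_t=\boldsymbol\phi(S_t)$ and $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$. Let $\mathbf P_\pi$ and $r_\pi$ be the transition matrix and mean reward under $\pi$. Norms are Euclidean and logarithms are natural. We fix $\lambda\in[0,1]$ and set
$$\zeta\doteq\gamma\lambda,\qquad L\doteq\log T .$$

**Assumption 2.1** (Standard conditions). Both policies induce ergodic chains, with stationary distributions $d_\pi$ and $d_\mu$. Also, $\mu(a|s)>0$ whenever $\pi(a|s)>0$, and the features are linearly independent.

**On-Policy Fixed Point** Define
$$\delta_t(\boldsymbol\theta)\doteq R_{t+1}+\gamma\boldsymbol\phi_{t+1}^\top\boldsymbol\theta-\boldsymbol\phi_t^\top\boldsymbol\theta,\qquad u_{\boldsymbol\theta}(s)\doteq\mathbb E_\pi\Big[\sum_{t\ge0}\zeta^t\delta_t(\boldsymbol\theta)\,\Big|\,S_0=s\Big].$$
The expected update of On-policy TD($\lambda$) is the affine map
$$\mathbf b-\mathbf A\boldsymbol\theta=\sum_s d_\pi(s)\boldsymbol\phi(s)u_{\boldsymbol\theta}(s).$$
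Under Assumption 2.1, $\mathbf A$ is positive definite (Tsitsiklis and Van Roy, 1997). Our target is $\boldsymbol\theta^*\doteq\mathbf A^{-1}\mathbf b$. The *Poisson equation* of the update is
$$\mathbf w_{\boldsymbol\theta}(s)-(\mathbf P_\pi\mathbf w_{\boldsymbol\theta})(s)=\boldsymbol\phi(s)u_{\boldsymbol\theta}(s)-(\mathbf b-\mathbf A\boldsymbol\theta).\tag{1}$$
It determines $\mathbf w_{\boldsymbol\theta}$ up to an additive constant vector.

**LC-ETD($\lambda,\beta,\nu$)** Let $g_t=(1-\beta)(t+1)^{-\nu}$ and $h_t=((1-\beta)/(t+1))^\nu$. Starting from $F_0=1$ and $\mathbf z_{-1}=\mathbf 0$, the algorithm of He et al. (2023) computes
$$\begin{aligned}
F_t&=(1-g_t)\rho_{t-1}F_{t-1}+g_t, & M_t&=(1-\lambda h_t)F_t+\lambda g_t,\\
\mathbf z_t&=\rho_t(\zeta\mathbf z_{t-1}+M_t\boldsymbol\phi_t), & \boldsymbol\theta_{t+1}&=\boldsymbol\theta_t+\alpha_t\delta_t(\boldsymbol\theta_t)\mathbf z_t .
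\end{aligned}\tag{2}$$
The pair $(\beta,\nu)$ is *admissible* if $\beta\in[0,1)$ and $\nu\in(0,1]$, or if $\beta=1$ and $\nu\in[0,1]$. AETD is the case $\beta=0$, $\nu=1$.

**Problem Class** Fix positive constants $\kappa,H,\sigma,B$ and an integer $d\ge1$. Let $\mathcal M$ be the set of problems satisfying Assumption 2.1 and the following.

**Assumption 2.2** (Uniform bounds).

- (i) There are at most $d$ features, and $\|\boldsymbol\phi_t\|$, $|R_{t+1}|$ and $\rho_t$ are at most $B$.
- (ii) $\mathrm{KL}(\pi(\cdot|s)\,\|\,\mu(\cdot|s))\le\kappa$ for every $s$.
- (iii) $\mathbf y^\top\mathbf A\mathbf y\ge\sigma\|\mathbf y\|^2$ for every $\mathbf y$.
- (iv) For every $\boldsymbol\theta$, Eq. (1) has a solution with $\max_s\|\mathbf w_{\boldsymbol\theta}(s)\|\le H/2+B\|\boldsymbol\theta-\boldsymbol\theta^*\|$.

At $\boldsymbol\theta^*$, condition (iv) says that the values of the solution fit in a ball of diameter $H$. For one feature, this means that their *span*, the maximum minus the minimum, is at most $H$. Every problem satisfying Assumption 2.1 satisfies Assumption 2.2 for some constants.

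The constant $B$ affects only lower-order terms of the minimax risk. Throughout, we take
$$B\ge\max\{e^\kappa,\varphi,G\},\qquad\text{where}\quad \varphi\doteq\sqrt{\frac{\sigma(1-\zeta)}{1-\gamma}},\quad G\doteq\frac{(1-\zeta)H}{\varphi}.\tag{3}$$

**Minimax Risk** An estimator may use the observed states, actions and rewards, the functions $\pi,\mu,\boldsymbol\phi$, and the class constants. For $\mathcal M'\subseteq\mathcal M$, let
$$\mathcal R_T(\mathcal M')\doteq\inf_{\hat{\boldsymbol\theta}}\ \sup_{\mathcal M'}\ \mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta^*\| .$$
We call an algorithm *uniformly consistent* if its error tends to zero in probability uniformly over $\mathcal M$. Unless stated otherwise, $C$ and $O(\cdot)$ depend only on $\kappa,H,\sigma,B,d,\gamma,\lambda$.

## 3 TOWARDS UNIFORMLY CONSISTENT TD LEARNING

### LIMITS OF THE GENERAL FOLLOWON TRACE

Loose consistency concerns the mean of the trace $F_t$, which can be carried by rare, large values. *Does it yield a guarantee for the iterates that holds across $\mathcal M$?* It does not. The proof is in Appendix A.

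**Theorem 3.1** (LC-ETD is not uniformly consistent). *Fix an admissible $(\beta,\nu)$. There is $c>0$, depending only on $\beta,\nu$ and the class constants, with the following property. For every $T\ge1$, every initial weight $\theta_0\in\mathbb R$, and every deterministic sequence $1\ge\alpha_0\ge\alpha_1\ge\dots\ge0$, there is a problem in $\mathcal M$ on which Update (2) satisfies*
$$\mathbb P\big(|\theta_T-\theta^*|\ge c\big)\ge c .$$
*This problem has one constant feature and i.i.d. rewards.*

*Remark* 3.2. The step sizes may be tuned to $T$, and the value function of the hard problem is exactly representable. The problem depends on $T$ and on the step sizes, so the theorem does not exclude convergence on each fixed problem.

### CLIPPED AVERAGE EMPHATIC TD

For AETD, the rescaled trace $Y_t=(t+1)F_t$ satisfies $Y_{t+1}=1+\rho_tY_t$. Thus $Y_t-1$ is the Shiryaev–Roberts statistic (Shiryaev, 1963; Roberts, 1966) for detecting a switch from $\mu$ to $\pi$. With about one false alarm per $T$ steps, the best detection delay is asymptotically $\log T/\kappa$ (Lorden, 1971). The same scale appears in the sample size required for importance sampling (Chatterjee and Diaconis, 2018).

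This suggests that $T$ samples can emulate the target policy for about $\log T/\kappa$ steps, and that the trace should be cut off slightly below $T$. Algorithm 1 does so. Compared with AETD, it also uses a constant normalization in place of $1/(t+1)$, and it drops the $\lambda$-correction in $M_t$.

> **Algorithm 1:** Clipped AETD($\lambda$) with horizon $T$
>
> Set $Q=e^{\sqrt L}$, $K=T/Q^5$ and $\alpha=Q/T$. Let $\operatorname{clip}$ be the projection onto the ball of radius $KQ$ about the origin.
>
> Initialize $\boldsymbol\theta_0=\mathbf 0$, $Y_0=1$ and $\mathbf z_{-1}=\mathbf 0$. For $t=0,\dots,T-1$:
>
> 1. $\mathbf x_t=\operatorname{clip}(\zeta\mathbf z_{t-1})+Y_t\boldsymbol\phi_t$ and $\mathbf z_t=\rho_t\mathbf x_t$
> 2. $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\alpha\,\delta_t(\boldsymbol\theta_t)\mathbf z_t$
> 3. $Y_{t+1}=1+\min\{\rho_tY_t,K\}$

Each step costs $O(d)$, and the algorithm does not need to know $\kappa$, $H$, $\sigma$ or $B$. Truncating weights is an established idea (Ionides, 2008), also for emphatic traces (Yu, 2016). Here the clipped value is fed back into the recursion, which lets us account exactly for the mass that clipping removes.

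**Theorem 3.3** (Upper bound). *For all large $T$ and every problem in $\mathcal M$, with probability at least $1-1/T$, Algorithm 1 satisfies*
$$\|\boldsymbol\theta_T-\boldsymbol\theta^*\|\le\frac{\kappa H}{\sigma\log T}+\frac{C}{\log^{3/2}T}.$$
*The same bound holds in expectation if $\boldsymbol\theta_T$ is projected onto the ball of radius $B^2/(\sigma(1-\zeta))$ about the origin.*

The proof, in Appendix B, rests on two facts. Each unit of mass added to the trace contributes a total bias of at most $H$ before it is removed. An entropy inequality shows that, on average, each unit also contributes a total weight of at least about $\log T/\kappa$.

### A MATCHING LOWER BOUND

*Could a different trace, a learned density ratio, or a model-based method do better?* The next results, proved in Appendix C, rule out all of these on $\mathcal M$.

**Theorem 3.4** (Lower bound for every pair of action distributions). *Let $\pi_0,\mu_0$ be distributions on a finite action set, with $\mathrm{KL}(\pi_0\|\mu_0)=\kappa$ and $\pi_0\le B\mu_0$. Let $\mathcal M'\subset\mathcal M$ consist of the problems with deterministic rewards $r(s,a)$ whose policies equal $\pi_0$ and $\mu_0$ at every state. For all large $T$,*
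$$\mathcal R_T(\mathcal M')\ge\frac{\kappa H}{\sigma\log T}-\frac{C}{\log^{3/2}T}.$$

Such a pair exists by (3): let $\pi_0$ always choose an action that $\mu_0$ chooses with probability $e^{-\kappa}$. Combining Theorems 3.3 and 3.4 gives the minimax risk.

**Corollary 3.5.**
$$\mathcal R_T(\mathcal M)=\frac{\kappa H}{\sigma\log T}+O(\log^{-3/2}T).$$
*Hence, as $\varepsilon\to0$, the number of transitions needed for worst-case expected error $\varepsilon$ on $\mathcal M$ is $\exp\big((1+o(1))\,\kappa H/(\sigma\varepsilon)\big)$.*

The problems behind Theorem 3.4 have states that the behavior policy almost never visits. Removing this defect changes the answer by at most a constant factor.

**Theorem 3.6** (Lower bound with good coverage). *Fix $C_\star\ge2$. Let $\mathcal M''\subset\mathcal M$ consist of the problems with $d_\pi\le C_\star d_\mu$ whose behavior chain contracts total variation by a factor $e^{-\kappa}$ at each step. Then*
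$$\mathcal R_T(\mathcal M'')\ge\Big(1-\frac1{C_\star}-o(1)\Big)\frac{\kappa H}{\sigma\log T}.$$

*Remark* 3.7. The logarithmic rate is due to off-policy sampling. On the problems in $\mathcal M$ with $\mu=\pi$, least-squares TD($\lambda$) has error $O(T^{-1/2})$ in probability, uniformly. This is shown at the end of Appendix B.

## 4 HARD TASKS

### PROBLEMS WITH A CONSTANT FEATURE

All three hard tasks have the single feature $\phi\equiv\varphi$, rewards bounded by $G$, ratios bounded by $B$, and per-state KL divergence at most $\kappa$.

Let $\bar r=\sum_sd_\pi(s)r_\pi(s)$, and let $w$ solve $w-\mathbf P_\pi w=r_\pi-\bar r$. Then $A=\varphi^2(1-\gamma)/(1-\zeta)=\sigma$. For every $\theta$, Eq. (1) is solved by $\varphi(\mathbf I-\zeta\mathbf P_\pi)^{-1}w$, whose span is at most $\varphi\operatorname{span}(w)/(1-\zeta)$. So, under Assumption 2.1, such a problem lies in $\mathcal M$ whenever $\operatorname{span}(w)\le G$, and
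$$\theta^*=\frac{\bar r}{\varphi(1-\gamma)}=\frac H\sigma\cdot\frac{\bar r}{G}.\tag{4}$$

The chains below have a single recurrent class but need not be ergodic. To make them ergodic, replace the next state by a uniformly random state with probability $\epsilon$, leaving the reward law unchanged.

For fixed $T$, the stationary distributions, $\bar r$, $\operatorname{span}(w)$ and the law of the data are continuous at $\epsilon=0$. For the first three, this follows from the invertibility of $\mathbf I-\mathbf P+\mathbf 1\mathbf q^\top$ for any probability vector $\mathbf q$ when $\mathbf P$ has one recurrent class. We therefore analyze $\epsilon=0$, verify the span and density-ratio constraints with strict inequality, and take $\epsilon$ sufficiently small.

### THREE CONSTRUCTIONS

**Gamble-and-Hold Task** There are two actions, *go* and *reset*, and the target always goes. Let $p=e^{-\kappa}$. In a *gamble* state the behavior goes with probability $p$, so $\rho_t\in\{0,1/p\}$. In a *hold* state it always goes, so $\rho_t=1$. Rewards are i.i.d. with at most two values, so we can take $w=0$.

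The state records the actions and rewards seen so far and returns to the empty history after $T$ steps. Hence any history-dependent choice between gambling and holding is a valid behavior policy. The policy in Appendix A gambles until the trace is large, holds until an unrepresentative streak of rewards appears, and then gambles again.

**Alarm Task** The state is a discretized CUSUM statistic (Page, 1954). Discard actions with $\mu_0(a)=0$. Let $\xi(a)$ be $\log(\pi_0(a)/\mu_0(a))$ rounded down to a multiple of $L^{-1/2}$, with $\xi(a)=-\infty$ if $\pi_0(a)=0$.

The states are the multiples of $L^{-1/2}$ in $[0,\log(TL))$, and $S_0=0$. If $s+\xi(a)\ge\log(TL)$, an *alarm* occurs, the reward is $G$, and the next state is $0$. Otherwise the reward is $0$ and the next state is $\max\{s+\xi(a),0\}$. For a deterministic target this is a combination lock, the type of example used by Hu and Wager (2023).

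**Decoy Task** The target always goes, and the behavior goes with probability $p=e^{-\kappa}$. Put
$$q=1/C_\star,\qquad G'=(1-q)G,\qquad D=\lceil\kappa^{-1}\log(TL)\rceil .$$
There are cycle states $c_0,\dots,c_{D-1}$ and decoy states $o_0,\dots,o_{D-2}$, and we write $o_{D-1}\doteq c_{D-1}$.

- *Reset* pays $0$. It leads to $o_0$ with probability $1-q$, and otherwise to a uniform cycle state. The initial state has this same law.
- *Go* moves from $c_j$ to $c_{(j+1)\bmod D}$. It pays $G'$ if $j=D-1$, and $0$ otherwise.
- At $o_j$ with $j\le D-2$, *go* pays $-G'$ and moves to $c_{j+1}$ with probability $\chi_j=q/((1-q)D-jq)$. Otherwise it pays $0$ and moves to $o_{j+1}$.

The behavior covers the cycle well, but the decoy produces negative rewards that mirror the cycle's positive ones.

## 5 CONCLUSIONS AND DISCUSSION

On the bounded-span class $\mathcal M$, LC-ETD with nonincreasing step sizes is not uniformly consistent. Its underlying idea, equal weighting of IS-ratio products, is nevertheless asymptotically minimax once the trace is clipped. The leading term depends on the policies through their KL divergence alone.

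These are worst-case statements, and the hard problems change with $T$. They leave room for faster rates on a fixed problem or under a uniform mixing bound for the target. The parameters of Algorithm 1 are chosen for the asymptotic constant, and we make no claim about their performance at practical sample sizes. For a given density-ratio bound $C_\star$, a factor $1-1/C_\star$ remains between our upper and lower bounds.

## A PROOF OF THEOREM 3.1

We use the Gamble-and-Hold task. In this appendix, constants may also depend on $\beta$ and $\nu$. Let $J$ be a large constant integer. The notation $o(1)$ refers to $J\to\infty$, uniformly in $T$ and the step sizes.

Put $v_t=\varphi(1-\gamma)\theta_t$. Let $a_t=\varphi^2(1-\gamma)\alpha_t$ for $t<T$, and $a_t=0$ for $t\ge T$. Update (2) becomes
$$v_{t+1}=(1-\eta_t)v_t+\eta_tR_{t+1},\qquad \eta_t=a_t\sum_{i=0}^t\zeta^{t-i}M_i\,\rho_i\cdots\rho_t .$$
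By (4), it suffices to show that $|v_T-\bar r|$ exceeds a constant with constant probability.

Since $F_i\ge g_i$, we have $0\le M_i\le2F_i$. Since $g$ is nonincreasing,
$$F_t\ge F_i\,\rho_i\cdots\rho_{t-1}\prod_{l=1}^{t-i}(1-g_l).$$
It follows that
$$0\le\eta_t\le C_1a_t\rho_tF_t,\qquad C_1\doteq2\sum_{n\ge0}\zeta^n\prod_{l=1}^n(1-g_l)^{-1}.\tag{5}$$
The series converges because $\zeta<1$, $g_l<1$ for $l\ge1$, and $g_l\to0$. If $\beta<1$ and $t\ge J$, then $\lambda h_t\le1/2$, so also
$$\eta_t\ge a_t\rho_tF_t/2.\tag{6}$$
Define $\Gamma_s=\sum_{j\ge s}a_jg_j\log j$.

**Step 1: little is forgotten while gambling.** Suppose that $s\ge J$, $\Gamma_s\le2$, the action at time $s-1$ is *reset*, and all later steps are gambles. We claim that, with conditional probability at least $1/2$,
$$\prod_{t=s}^{T-1}(1-\eta_t)\ge c_1\doteq e^{-32C_1/\kappa}.\tag{7}$$

Here $F_s=g_s$. By (5) and the monotonicity of $a$,
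$$\eta_t\le C_1X_t,\qquad X_t\doteq\sum_{j=s}^ta_jg_j\,\rho_j\cdots\rho_t .$$
The process $X_t$ is a nonnegative submartingale with mean at most $2/\log J$. By Doob's inequality, $\max_{t\ge s}\eta_t\le1/2$ with probability $1-o(1)$.

With probability at least $1-\sum_{j\ge J}j^{-2}$, no $j\ge s$ begins a run of $\lceil2\kappa^{-1}\log j\rceil$ *go* actions. On this event, only products with fewer than that many factors contribute to $\sum_tX_t$. The sum of these short terms has mean at most $2\Gamma_s/\kappa\le4/\kappa$. It is therefore at most $16/\kappa$ with probability at least $3/4$. Since $1-\eta\ge e^{-2\eta}$ on $[0,1/2]$, claim (7) follows.

**Step 2: the case $\Gamma_J\le2$.** Always gamble. Make the reward constantly $G$ or constantly $-G$, whichever is farther from $v_0$. With probability at least $(1-p)^J$, the first $\min\{J,T\}$ actions are resets, and $\eta_t=0$ at those times. Step 1 with $s=J$ then gives $|v_T-\bar r|\ge c_1G$ with probability at least $(1-p)^J/2$. This case includes $\beta=1$.

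From now on assume $\Gamma_J>2$, so that $\beta<1$ and $\nu>0$. Let the rewards be uniform on $\{-G,G\}$, so $\bar r=0$.

**Step 3: good starting times.** Each term of $\Gamma_J$ is $o(1)$, and $\Gamma_T=0$. So there is $t_0>J$ with $1\le\Gamma_{t_0}\le2$. Let $N_j=\lceil j^{\nu/4}\rceil$. Call $j\ge t_0$ *good* if
$$a_j\ge j^{-2}\qquad\text{and}\qquad a_{j+N_j}\ge a_j/2 .$$
In particular, a good $j$ satisfies $j+N_j<T$.

Indices that violate the first condition contribute $o(1)$ to $\Gamma_{t_0}$. An index that violates the second has
$$a_j\le2\sum_{t=j}^{j+N_j-1}(a_t-a_{t+1}).$$
A given $t$ occurs in at most $N_t$ of these sums, always with $t/2\le j\le t$. So these indices contribute at most
$$2\sum_{t\ge J}(a_t-a_{t+1})\,N_t\,(t/2)^{-\nu}\log t=o(1).$$
Hence $\sum_{j\text{ good}}a_jg_j\log j\ge1/2$.

**Step 4: the trace becomes large.** For good $j$, let
$$k_j=\Big\lceil\kappa^{-1}\log\frac1{a_jg_j\log j}\Big\rceil .$$
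Then $1\le k_j=O(\log j)$, and
$$p\,a_jg_j\log j\le p^{k_j}\le a_jg_j\log j.\tag{8}$$
Let $E_j$ be the event that the action is *reset* at time $j-1$ and *go* at times $j,\dots,j+k_j-1$.

Under pure gambling, $m\doteq\sum_{j\text{ good}}\mathbb P(E_j)\ge p(1-p)/2$. Two distinct events $E_j$ are disjoint if their time intervals overlap, and independent otherwise. The number that occur thus has second moment at most $m+m^2$. By Cauchy–Schwarz, at least one occurs with probability at least $m/(1+m)\ge p(1-p)/3$.

We can now define the behavior policy. Gamble until some $E_j$ is first completed. Then hold, in consecutive blocks of $n_j=\lceil(\nu/8)\log j\rceil$ steps, until all rewards in a block are equal. Gamble from then on.

**Step 5: a streak moves the estimate.** A block ends the hold with probability $2^{1-n_j}\ge j^{-\nu/8}$. There is room for order $j^{\nu/4}/\log j$ blocks before time $j+N_j$. So the hold ends by that time with probability $1-o(1)$.

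Since $N_jg_j=o(1)$, throughout such a hold we have
$$\tfrac12g_jp^{-k_j}\le F_t\le\frac{g_jp^{-k_j}}{1-p}+N_jg_j .$$
By (5), (6), (8) and the goodness of $j$, this gives $1/(8\log j)\le\eta_t\le1$.

The first action after the hold is *reset* with probability $1-p$. That step has $\eta_t=0$, and Step 1 applies afterwards. So, on an event of constant probability, the rewards of the last block enter $v_T$ with total weight
$$\Big(1-\prod_{t\text{ in block}}(1-\eta_t)\Big)\prod_{t\text{ after block}}(1-\eta_t)\ \ge\ c_2\doteq(1-e^{-\nu/64})c_1 .$$

Flipping the common sign of the rewards in this block preserves the probability of the trajectory, all the ratios, and the event just described. It changes $v_T$ by at least $2c_2G$. Hence, given the event, $|v_T|\ge c_2G$ with probability at least $1/2$. ∎

## B PROOF OF THEOREM 3.3

We use the Poisson-equation method of stochastic approximation (Benveniste et al., 1990), applied to the target chain. Let $\mathbb E_t$ denote expectation given the history $\mathcal F_t$ up to $S_t$. Throughout, $T$ exceeds a threshold that depends only on the class constants. We repeatedly use that every positive power of $Q$ eventually exceeds every power of $L$.

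Put $Z_t=Y_t+\|\mathbf x_t\|$. From Algorithm 1 and $\mathbb E_t\rho_t=1$,
$$1\le Z_t\le CKQ,\qquad Z_{t+1}\le CZ_t,\qquad\mathbb E_tY_{t+1}\le2Y_t,\qquad\mathbb E_tZ_{t+1}\le\zeta Z_t+CY_t.\tag{9}$$
For an interval $I\subseteq\{0,\dots,T-1\}$, let
$$W_I=\sum_{t\in I}Y_t,\qquad\Delta_I=W_I/L^2+KQ^2 .$$

**Lemma B.1.** *Let $U_t$ be $\mathcal F_t$-measurable and $X_t$ be $\mathcal F_{t+1}$-measurable, both of dimension at most $d$ and norm at most $CLZ_t$. With probability $1-O(T^{-2})$, every interval $I$ satisfies*
$$\sum_IZ_t\le C(W_I+KQ^2),\qquad\Big\|\sum_I(X_t-\mathbb E_tX_t)\Big\|\le C\Delta_I,\qquad\Big\|\sum_I(U_t-\mathbb E_tU_{t+1})\Big\|\le C\Delta_I .$$

*Proof.* Let $\xi_t$ be scalar martingale differences with $|\xi_t|\le CLZ_t$. Hoeffding's lemma and (9) give
$$\mathbb E_te^{s\xi_t}\le\exp(C's^2L^2KQ\,Z_t).$$
For $s=1/(C'L^4KQ)$, it follows that $\mathbb E\exp\big(s\sum_I(\xi_t-Z_t/L^2)\big)\le1$. Apply Markov's inequality at level $T^4$, and take a union bound over intervals and signs. As $4L/s\le KQ^2$, with probability $1-O(T^{-2})$,
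$$\Big|\sum_I\xi_t\Big|\le L^{-2}\sum_IZ_t+KQ^2\quad\text{for all }I.\tag{10}$$

Taking $\xi_t=Z_{t+1}-\mathbb E_tZ_{t+1}$ and using (9) gives
$$(1-\zeta-L^{-2})\sum_IZ_t\le C(W_I+KQ^2).$$
This is the first claim. The second follows from it and (10), coordinate by coordinate. For the third, write
$$U_t-\mathbb E_tU_{t+1}=(U_t-U_{t+1})+(U_{t+1}-\mathbb E_tU_{t+1}).$$
The first part telescopes to $O(LKQ)$, and the second claim covers the other part. ∎

Define the amounts removed by clipping:
$$\ell_{t+1}=\max\{\rho_tY_t-K,0\},\qquad\mathbf e_{t+1}=\zeta\mathbf z_t-\operatorname{clip}(\zeta\mathbf z_t).$$
Then
$$\rho_tY_t=Y_{t+1}-1+\ell_{t+1},\qquad\zeta\mathbf z_t=\mathbf x_{t+1}-Y_{t+1}\boldsymbol\phi_{t+1}+\mathbf e_{t+1}.\tag{11}$$

**Lemma B.2.** *With probability $1-O(T^{-2})$, every interval $I$ satisfies*

- (a) $\sum_I\mathbb E_t\ell_{t+1}\le|I|+C\Delta_I$;
- (b) $\sum_I\mathbb E_t\|\mathbf e_{t+1}\|\le C\Delta_I$;
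- (c) $|I|\le(\kappa/L+CL^{-3/2})W_I+CKQ^2$.

*Proof.* (a) By (11),
$$\mathbb E_t\ell_{t+1}=1+Y_t-\mathbb E_tY_{t+1}.\tag{12}$$
Apply Lemma B.1 with $U_t=Y_t$.

(b) Since $\zeta<1$, there are constants $r\in(1,2]$ and $\varrho\in(0,1)$ with $\zeta^rB^{r-1}\le\varrho$. Let $y=\zeta\rho_t\|\mathbf x_t\|$ and $m=\min\{y,KQ\}$. Then
$$\mathbb E_ty^r\le\varrho\|\mathbf x_t\|^r,\qquad y^r\ge m^r+(KQ)^{r-1}\|\mathbf e_{t+1}\| .$$
Because $\varrho<1$, we also have
$$\varrho\|\mathbf x_{t+1}\|^r\le\varrho(m+BY_{t+1})^r\le m^r+CK^{r-1}Y_{t+1}.$$
Set $U_t=\varrho\|\mathbf x_t\|^r/(KQ)^{r-1}\le CZ_t$. The three inequalities give
$$\mathbb E_t\|\mathbf e_{t+1}\|\le U_t-\mathbb E_tU_{t+1}+CQ^{1-r}Y_t .$$
Sum over $I$ and apply Lemma B.1.

(c) Let $\psi(y)=y\log y$, with $\psi(0)=0$. Since $\mathbb E_t[\rho_t\log\rho_t]$ is the KL divergence at $S_t$,
$$\mathbb E_t\psi(\rho_tY_t)\le\psi(Y_t)+\kappa Y_t .$$
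By the definition of $\ell_{t+1}$ and the convexity of $\psi$,
$$\begin{aligned}\psi(\rho_tY_t)&\ge\psi(Y_{t+1}-1)+\ell_{t+1}\log K\\&\ge\psi(Y_{t+1})-(1+\log Y_{t+1})+\ell_{t+1}\log K .\end{aligned}$$
Moreover, $1+\log Y_{t+1}\le\log L+Y_{t+1}/L$. Take conditional expectations and use (9) and (12). With $U_t=Y_t\log(Y_t/K)$, the result is
$$\log(K/L)\le(\kappa+2/L)Y_t+U_t-\mathbb E_tU_{t+1}.$$
Here $|U_t|\le LY_t$ and $\log(K/L)\ge L-6\sqrt L$. Summing over $I$ and applying Lemma B.1 proves (c). ∎

**The accumulated update.** By Assumption 2.2,
$$\|\boldsymbol\theta^*\|\le\|\mathbf b\|/\sigma\le B^2/(\sigma(1-\zeta)).$$
Let $\boldsymbol\theta$ be either $\boldsymbol\theta^*$ or $\boldsymbol\theta^*$ plus a coordinate unit vector. Then $\delta_t(\boldsymbol\theta)$, $u=u_{\boldsymbol\theta}$, and the solution $\mathbf w=\mathbf w_{\boldsymbol\theta}$ from Assumption 2.2(iv) are bounded by $C$.

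The Bellman equation for $u$ and Eq. (1) give
$$\begin{aligned}
\mathbb E_t[\delta_t(\boldsymbol\theta)\mathbf z_t]&=\mathbf x_tu(S_t)-\mathbb E_t[\zeta\mathbf z_tu(S_{t+1})],\\
Y_t\boldsymbol\phi_tu(S_t)&=Y_t(\mathbf b-\mathbf A\boldsymbol\theta)+Y_t\mathbf w(S_t)-\mathbb E_t[\rho_tY_t\mathbf w(S_{t+1})].
\end{aligned}$$
Set $U_t=(\mathbf x_t-Y_t\boldsymbol\phi_t)u(S_t)+Y_t\mathbf w(S_t)$ and substitute (11):
$$\begin{aligned}\mathbb E_t[\delta_t(\boldsymbol\theta)\mathbf z_t]={}&Y_t(\mathbf b-\mathbf A\boldsymbol\theta)+U_t-\mathbb E_tU_{t+1}\\&+\mathbb E_t\big[(1-\ell_{t+1})\mathbf w(S_{t+1})-\mathbf e_{t+1}u(S_{t+1})\big].\end{aligned}\tag{13}$$

Define $\mathbf D_I(\boldsymbol\theta)=\sum_I\delta_t(\boldsymbol\theta)\mathbf z_t-W_I(\mathbf b-\mathbf A\boldsymbol\theta)$. Lemma B.1 and Lemma B.2(a,b) yield
$$\|\mathbf D_I(\boldsymbol\theta)\|\le2|I|\max_s\|\mathbf w_{\boldsymbol\theta}(s)\|+C\Delta_I .$$
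We have invoked the lemmas a bounded number of times, so all their conclusions hold together with probability at least $1-1/T$. We work on this event.

The map $\mathbf D_I$ is affine, so its values at the chosen points control it everywhere. By Lemma B.2(c), whenever $W_I\ge KQ^3$,
$$\|\mathbf D_I(\boldsymbol\theta^*+\mathbf y)\|\le W_I\Big(\frac{\kappa H}L+\frac C{L^{3/2}}+\frac{C\|\mathbf y\|}L\Big)\quad\text{for all }\mathbf y.\tag{14}$$

**The iterates.** We have $1\le Y_t\le KQ^3$ and $T=KQ^5$. So we can cut $\{0,\dots,T-1\}$ into consecutive intervals with $KQ^3\le W_I\le3KQ^3$.

Fix one such interval and put $\omega=\alpha W_I\le3/Q$. Let $\mathbf y$ and $\mathbf y^+$ be the values of $\boldsymbol\theta_t-\boldsymbol\theta^*$ before and after it. By Lemma B.1, $\alpha\sum_I\|\mathbf z_t\|\le C\omega$. Also, $|\delta_t(\boldsymbol\theta)|\le C(1+\|\boldsymbol\theta-\boldsymbol\theta^*\|)$. By the discrete Grönwall inequality, the iterate moves by at most $C\omega(1+\|\mathbf y\|)$ within $I$. Therefore
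$$\mathbf y^+=(\mathbf I-\omega\mathbf A)\mathbf y+\alpha\mathbf D_I(\boldsymbol\theta^*+\mathbf y)+O\big(\omega^2(1+\|\mathbf y\|)\big).$$

Assumption 2.2(iii) gives $\|\mathbf I-\omega\mathbf A\|\le1-\sigma\omega+C\omega^2$. Together with (14),
$$\|\mathbf y^+\|\le\big(1-\omega(\sigma-C/L)\big)\|\mathbf y\|+\omega\big(\kappa H/L+CL^{-3/2}\big).$$
The values of $\omega$ sum to at least $\alpha T=Q$. Iterating over the intervals,
$$\|\boldsymbol\theta_T-\boldsymbol\theta^*\|\le e^{-\sigma Q/2}\|\boldsymbol\theta^*\|+\frac{\kappa H/L+CL^{-3/2}}{\sigma-C/L}.$$
This proves the first claim. The ball in the second claim contains $\boldsymbol\theta^*$. So projection does not increase the error, and the exceptional event adds $O(1/T)$ to its expectation. ∎

**Proof of Remark 3.7.** With $\mu=\pi$, $Y_t\equiv1$ and no clipping, $\mathbf z_t$ is the usual bounded eligibility trace. Eqs. (11) and (13) hold with $\ell\equiv1$ and $\mathbf e\equiv\mathbf 0$. For $I=\{0,\dots,T-1\}$ and each of the chosen points, $\mathbf D_I(\boldsymbol\theta)$ is then a martingale with bounded increments plus a bounded term. The empirical versions of $\mathbf A$ and $\mathbf b$ thus have root-mean-square error $O(T^{-1/2})$. Assumption 2.2(iii) transfers this rate, in probability, to the solution of the empirical equation. ∎

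## C PROOFS OF THEOREMS 3.4 AND 3.6

In both proofs we compare a task with its mirror image, in which all rewards are negated. Suppose their fixed points are $\pm\varepsilon$ and their data laws are $\mathbb P_\pm$. Since $|\hat\theta-\varepsilon|+|\hat\theta+\varepsilon|\ge2\varepsilon$, every estimator satisfies Le Cam's bound
$$\max_\pm\mathbb E_\pm|\hat\theta\mp\varepsilon|\ge\varepsilon\big(1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\big).\tag{15}$$

**Proof of Theorem 3.4.** Consider the Alarm task. Let $\tau(s)$ be the expected number of steps under $\pi_0$, from $s$, up to and including the first alarm. Coupling the actions shows that $1\le\tau(s)\le\tau(0)$.

Until the alarm, the state dominates the random walk $\sum_t\xi(A_t)$. Under $\pi_0$, the increments of this walk are at most $\log B$ and have mean at least $\kappa-L^{-1/2}$. Wald's identity gives
$$\tau(0)\le\frac{\log(TL)+\log B}{\kappa-L^{-1/2}},\qquad\text{so}\qquad\frac1{\tau(0)}\ge\frac\kappa L-\frac C{L^{3/2}} .$$
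State $0$ is reachable from every state under both policies, so each chain has a single recurrent class.

First-step analysis gives $\tau=1+\mathbf P_\pi\tau-\tau(0)\,r_\pi/G$. Hence $w=-G\tau/\tau(0)$ satisfies
$$w-\mathbf P_\pi w=r_\pi-G/\tau(0).$$
It follows that $\bar r=G/\tau(0)$ and $\operatorname{span}(w)<G$. By (4), $\varepsilon=H/(\sigma\tau(0))$.

Under $\mu_0$ we have $\mathbb Ee^{\xi(A_t)}\le1$. An alarm within $T$ steps requires $\sum_{t=i}^j\xi(A_t)\ge\log(TL)$ for some $i\le j<T$. For each $i$, the maximal inequality for nonnegative supermartingales bounds the probability of this by $1/(TL)$. The two tasks produce identical data unless an alarm occurs, so $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/L$. Now apply (15). ∎

**Proof of Theorem 3.6.** Consider the Decoy task. Since $q\le1/2$, we have $0<\chi_j\le1/2$ for all $j\le D-2$. A telescoping product shows that, under repeated *go* from $o_0$, the negative reward occurs at each step $1,\dots,D-1$ with probability $q/((1-q)D)$.

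*Span.* The distribution $d_\pi$ is uniform on the cycle, and $\bar r=G'/D$. Let
$$s_j=1-\prod_{i=j}^{D-2}(1-\chi_i),$$
so that $s_j\le s_0<q/(1-q)$. Using $s_j=\chi_j+(1-\chi_j)s_{j+1}$, one checks that
$$w(c_j)=G'j/D,\qquad w(o_j)=G'(j/D-s_j)$$
solves $w-\mathbf P_\pi w=r_\pi-\bar r$. Its span is less than $G'\big(1+q/(1-q)\big)=G$. By (4), $\varepsilon=(1-q)H/(\sigma D)$.

*Coverage and mixing.* With probability $1-p$, the behavior chain moves according to a law that does not depend on its state. It therefore contracts total variation by the factor $p=e^{-\kappa}$. Decomposing at the last reset gives
$$d_\mu=q\,d_\pi+(1-q)\sum_{k\ge0}(1-p)p^k\,\mathbf P_\pi^k(o_0,\cdot).$$
Every state is reachable from $o_0$, so $d_\pi<C_\star d_\mu$ at every state.

*Actions and rewards.* Consider $D-1$ consecutive *go* actions after a reset or from the start. At most one reward is nonzero. For each position and each sign, that reward occurs with probability exactly $q/D$. This law is unchanged by negating the rewards.

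The actions are i.i.d., and given the actions, different runs are independent. So, given the actions, the rewards have the same law in both tasks unless there are $D$ consecutive *go* actions. That event has probability at most $Tp^D\le1/L$.

*States.* It remains to make the observed states uninformative. We use the state-splitting device of Foster et al. (2022) and Jia et al. (2024). Replace each state by $N$ copies, and choose a copy uniformly at each visit. This preserves $\theta^*$, the span, the density ratio and the contraction property.

Name the resulting states by a uniformly random permutation, which is part of the unknown problem. The $T+1$ copy indices are independent of the underlying trajectory, and they are distinct with probability at least $1-(T+1)^2/N$. When they are distinct, the observed names form a uniformly random sequence of distinct names, independent of the actions and rewards.

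For $N\ge L(T+1)^2$, the data laws averaged over the permutation therefore satisfy $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2/L$. The worst-case risk is at least the risk under either average. So (15) gives
$$\mathcal R_T(\mathcal M'')\ge(1-o(1))\frac{(1-q)H}{\sigma D}=\Big(1-\frac1{C_\star}-o(1)\Big)\frac{\kappa H}{\sigma\log T}.\qquad∎$$
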